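\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[round]{natbib}
\usepackage[margin=0.9in]{geometry}
\usepackage{enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator{\ehull}{e-hull}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
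\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Ww}{\mathcal{W}^{\mathrm{w}}_{\kappa}(\mathcal{Y},\mathcal{E})}
\newcommand{\stoch}{\mathfrak{s}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tE}{\mathsf{E}}
\newcommand{\tS}{\mathsf{S}}
\newcommand{\trn}{^{\intercal}}
\newcommand{\NV}{\textup{\textsc{Non-vacuity}}}
\newcommand{\EX}{\textup{\textsc{Exponentiality}}}

\title{Exponential Families of Weakly Lumpable Stochastic Matrices:\\ Hardness and Universality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Watanabe and Wolfer showed how to decide in polynomial time whether the strongly lumpable stochastic matrices on a given graph form an exponential family. We determine how far this extends to weak lumpability, where only the stationary chain must have a Markov image. If every class of merged states has at most two elements, the question remains polynomial. With at most three elements it is coNP-hard. With at most four, or with two classes of unrestricted size, it is complete for the universal theory of the reals. In these last two cases the family can be homeomorphic to the positive solution set of any system of integer polynomial equations, times a Euclidean space. The lower bounds hold even when the family is known to be non-empty.
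\end{abstract}

\tableofcontents

\section{Introduction}

The stochastic matrices supported on a strongly connected digraph carry a dually flat geometry \citep{nagaoka}. Its exponential families (e-families) are the Markov counterparts of the classical ones, and they come with Pythagorean identities and asymptotically efficient estimators \citep{hayashi}. It is therefore useful to know which properties of a Markov chain cut out an e-family. Reversibility does \citep{reversible}, while for lumpability the answer depends on the graph and on the states being merged \citep{geometric}.

\citet{source} made this dependence effective. They proved that a lumpable family is exponential exactly when it has the same dimension as its exponential hull, and they evaluated this criterion in polynomial time. They also proved that the property survives the deletion of edges, as long as the family stays non-empty. These results concern \emph{strong} lumpability, where the merged process must be Markov for every initial distribution. Yet the Fisher metric and the divergence rate are attributes of the stationary process. A natural improvement would thus be to cover the second notion of \citet{kemeny}, \emph{weak} lumpability, which requires a Markov image of the stationary chain only.

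There is reason to expect such an extension. Following \citet{burke} and \citet{rubino}, \citet{gurvits} characterized weak lumpability by invariant subspaces, and showed that it can be tested in polynomial time for a \emph{given} matrix. Less is known about the set of all weakly lumpable matrices. For random walks on a finite group lumped to cosets, \citet{crane} describe this set through a union of linear spaces, whose dimensions they compute. The closest hardness result that we know of is due to \citet{fatmi}. They ask whether a labelled graph admits transition probabilities, possibly zero on some edges, under which two initial distributions generate the same label process, and they obtain $\exists\bbR$-completeness by reduction from non-negative matrix factorization. In their problem the label process need not be Markov.

In this paper we show that the polynomial-time test extends to weak lumpability when states are merged in pairs and, unless $\mathrm{P}=\mathrm{NP}$, to no larger bound on the size of the classes.

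\subsection*{Major contributions}

The \emph{width} of a lumping map is the size of its largest class. We study two questions about the weakly lumpable family of a graph and a lumping map: whether it is non-empty (\NV), and whether, being non-empty, it is an e-family (\EX). Table~\ref{table:results} collects the answers.

\begin{enumerate}[$\diamond$]
\item \textbf{Extension to width two.}
The dimensional criterion holds for every non-empty weakly lumpable family (Proposition~\ref{prop:criteria}). For width at most two, the dimension of the family is given by a minimum cut, and the criterion can be evaluated in polynomial time (Theorem~\ref{thm:two}). Monotonicity, however, already fails on five states (Example~\ref{ex:monotone}).

\item \textbf{Hardness at width three.}
From a Boolean formula we build a non-empty family of width three which is exponential if the formula is unsatisfiable, and disconnected otherwise (Theorem~\ref{thm:three}). Hence \EX{} is coNP-hard. We leave open whether it belongs to coNP at this width. \NV{} is NP-complete (Theorem~\ref{thm:np}).

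\item \textbf{Universality at width four.}
A strongly lumpable family is convex. In contrast, let $Z$ be the positive solution set of any system of integer polynomial equations. We construct a weakly lumpable family of width four which is homeomorphic to $Z$ times a Euclidean space (Theorem~\ref{thm:universal}), and another with only two classes, of unbounded size (Theorem~\ref{thm:binary}). In both settings \NV{} is $\exists\bbR$-complete and \EX{} is $\forall\bbR$-complete (Corollary~\ref{cor:complete}). Unless $\mathrm{NP}=\exists\bbR$, four is the least width at which \NV{} is $\exists\bbR$-hard.
\end{enumerate}

\begin{table}[ht]
\centering
\caption{Complexity of the two problems. The first row is from \citet{source}.}
\label{table:results}
\medskip
\begin{tabular}{l|l|l}
Family & \NV & \EX\\ \hline
strongly lumpable, any width & P & P\\
weakly lumpable, width $\le 2$ & P & P\\
weakly lumpable, width $\le 3$ & NP-complete & coNP-hard\\
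weakly lumpable, width $\le 4$ or unrestricted & $\exists\bbR$-complete & $\forall\bbR$-complete\\
weakly lumpable, two classes & $\exists\bbR$-complete & $\forall\bbR$-complete
\end{tabular}
\end{table}

\section{Preliminaries}

\subsection{Notation}

An \emph{instance} consists of a finite strongly connected digraph $(\cY,\cE)$, with $\cE\neq\emptyset$ and loops allowed, and a surjection $\kappa\colon\cY\to\cX$. Its \emph{classes} are the sets $\cS_x=\kappa^{-1}(x)$, and its lumped edge set is $\cD=\{(\kappa(y),\kappa(y')):(y,y')\in\cE\}$. As in \citet{source}, $\cF^+(\cY,\cE)$ is the set of matrices which are positive on $\cE$ and zero elsewhere, and $\cW(\cY,\cE)$ is its row-stochastic subset.

For $(x,x')\in\cD$, the \emph{block} $F_{xx'}$ is the restriction of $F$ to $\cS_x\times\cS_{x'}$. Its \emph{pattern} is the $0/1$ matrix of $\cE\cap(\cS_x\times\cS_{x'})$, and $x\xrightarrow{A}x'$ means that this pattern is $A$. A \emph{weighting} of a pattern replaces its ones by positive numbers.

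Measures are row vectors, functions are column vectors, and a subscript $x$ restricts a vector to $\cS_x$. The all-ones column is $\one$. A vector is positive if all its entries are. Logarithms, quotients and the product $\odot$ of matrices are taken edge by edge. For $R\in\cF^+(\cX,\cD)$ and $(y,y')\in\cE$, we put $R^\kappa(y,y')=R(\kappa(y),\kappa(y'))$.

\subsection{Weak lumpability}

Let $P\in\cW(\cY,\cE)$ have stationary distribution $\pi$, and define $P^\flat\in\cW(\cX,\cD)$ by
\[
P^\flat(x,x')=\frac{\pi_xP_{xx'}\one}{\pi_x\one}.
\]

\begin{definition}[Weakly lumpable family]
The matrix $P$ is \emph{weakly lumpable} if the image under $\kappa$ of its stationary chain is a Markov chain, that is, if
\begin{equation}\label{eq:markov}
\pi_{x_0}P_{x_0x_1}\cdots P_{x_{n-1}x_n}\one=(\pi_{x_0}\one)\prod_{i=1}^nP^\flat(x_{i-1},x_i)
\end{equation}
for every walk $x_0,\dots,x_n$ in $(\cX,\cD)$. We denote the set of such matrices by $\Ww$.
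\end{definition}

The matrix is \emph{strongly lumpable} if each of its blocks has constant row sums, and this implies \eqref{eq:markov}. Both sides of \eqref{eq:markov} are rational functions of $P$ without poles on $\cW(\cY,\cE)$. Thus $\Ww$ is the intersection of $\cW(\cY,\cE)$ with a real algebraic set. Its dimension is understood in the semialgebraic sense \citep{bcr}.

\subsection{Exponential families of stochastic matrices}

A \emph{rescaling} of $F\in\cF^+(\cY,\cE)$ is a matrix $c\,\diag(v)^{-1}F\diag(v)$ with $c$ and $v$ positive. By the Perron--Frobenius theorem, $F$ has exactly one stochastic rescaling $\stoch(F)$. The map $\stoch$ is semialgebraic and real analytic. Rescaling translates $\log F$ along the $|\cY|$-dimensional space
\[
\cN(\cY,\cE)=\{(y,y')\mapsto f(y')-f(y)+c\;:\;f\in\bbR^\cY,\ c\in\bbR\}\subset\bbR^\cE,
\]
so $\stoch\circ\exp$ induces an analytic diffeomorphism from $\bbR^\cE/\cN(\cY,\cE)$ onto $\cW(\cY,\cE)$.

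\begin{definition}[e-family, \citealp{nagaoka}]
An \emph{e-family} is the image under $\stoch\circ\exp$ of a non-empty affine subspace of $\bbR^\cE$. The smallest e-family containing a non-empty set $\cV\subset\cW(\cY,\cE)$ is denoted $\ehull(\cV)$.
\end{definition}

In particular, every e-family is connected.

\subsection{Decision problems over the reals}

The class $\exists\bbR$ consists of the problems which reduce in polynomial time to the existential theory of the reals. It contains NP, and $\forall\bbR$ is the class of its complements. We use two facts. First, it is $\exists\bbR$-complete to decide whether a multivariate integer polynomial of degree at most four has a real zero \citep{schaefer}. Second, a problem is in $\exists\bbR$ if its positive instances are those having a real certificate accepted by a polynomial-time algorithm with unit-cost real arithmetic and comparisons \citep{erickson}.

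\paragraph{Problem statement---}
The input is an instance $(\cY,\cE,\kappa)$. \NV{} asks whether $\Ww\neq\emptyset$. \EX{} asks, under the promise that $\Ww\neq\emptyset$, whether this set is an e-family. Our upper bounds for \EX{} hold for the promise-free question ``is the family empty or exponential?'', and our reductions to \EX{} only produce non-empty families.

\section{The weakly lumpable cone}

We begin by describing the matrices $F$ for which $\stoch(F)$ is weakly lumpable, in a way that involves neither the normalization nor the stationary distribution. This will let us design instances one block at a time.

\begin{definition}[Flags and invariant systems]
A \emph{flag} on a finite set $\cS$ is a pair $(K,V)$ of spaces of row vectors, $K\subset V\subset\bbR^\cS$, such that $\dim V=\dim K+1$, the space $V$ contains a positive vector, and $K$ contains no non-zero non-negative vector. A matrix $A$ \emph{carries} $(K,V)$ into $(K',V')$ if $KA\subset K'$ and $VA\subset V'$. An \emph{invariant system} for $F\in\cF^+(\cY,\cE)$ is a choice of a flag $(K_x,V_x)$ on every class such that each block $F_{xx'}$ carries $(K_x,V_x)$ into $(K_{x'},V_{x'})$.
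\end{definition}

When $F$ is rescaled by $v$, multiplying $K_x$ and $V_x$ on the right by $\diag(v_x)$ gives an invariant system for the new matrix. We always rescale matrices and flags together. Two flags will be called \emph{standard}:
\[
\tE=\bigl(\{0\},\ \spann\{\one\trn\}\bigr),\qquad
\tS=\bigl(\{\mu:\mu\one=0\},\ \bbR^\cS\bigr).
\]
Using $\tS$ on every class expresses strong lumpability. Using $\tE$ on every class expresses, up to rescaling, the exact lumpability condition of \citet{kemeny} and \citet{rogers}. A singleton has only one flag, $\tE=\tS$.

For $P\in\cW(\cY,\cE)$, let $V_x(P)$ be the span of the vectors $\pi_{x_0}P_{x_0x_1}\cdots P_{x_{n-1}x_n}$ over all walks with $n\ge0$ and $x_n=x$. Up to normalization, these are the conditional laws of the current state given the lumped history. The next lemma is a form of the invariant subspace criterion of \citet{gurvits}, arranged to be insensitive to rescaling. See also \citet{pang} for lumpings as subquotients.

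\begin{lemma}[Flag criterion]\label{lem:flag}
Let $P\in\cW(\cY,\cE)$ and $F\in\cF^+(\cY,\cE)$.
\begin{enumerate}[(i)]
\item $P$ is weakly lumpable if and only if
\begin{equation}\label{eq:step}
\mu P_{xx'}\one=P^\flat(x,x')\,\mu\one\qquad\text{for all }(x,x')\in\cD\text{ and }\mu\in V_x
\end{equation}
holds with $V_x=V_x(P)$. These spaces and their zero-sum subspaces then form an invariant system for $P$, called the minimal system.
\item Every invariant system for $P$ satisfies $V_x\supset V_x(P)$, $K_x=\{\mu\in V_x:\mu\one=0\}$, and \eqref{eq:step}.
\item $\stoch(F)$ is weakly lumpable if and only if $F$ has an invariant system.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By induction on $n$, the identities \eqref{eq:markov} are equivalent to \eqref{eq:step} for the generators of the spaces $V_x(P)$. The block $P_{xx'}$ maps $V_x(P)$ into $V_{x'}(P)$, and under \eqref{eq:step} it maps zero-sum vectors of $V_x(P)$ to zero-sum vectors. Moreover $\pi_x\in V_x(P)$ is positive.

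(ii) The spaces $K=\bigoplus_xK_x$ and $V=\bigoplus_xV_x$ are stable under $\mu\mapsto\mu P$. By irreducibility, $n^{-1}\sum_{i<n}\mu P^i\to(\mu\one)\pi$. Taking $\mu\in V$ positive gives $\pi\in V$, and hence $V_x\supset V_x(P)$. Since $\pi\notin K$, every $\mu\in K$ has $\mu\one=0$, and comparing dimensions identifies $K_x$. Finally, both sides of \eqref{eq:step} vanish on $K_x$ and agree at $\pi_x$.

(iii) After rescaling we may assume that $F$ is stochastic. The claim then follows from (i) and (ii).
\end{proof}

\begin{lemma}[Elementary properties of flags]\label{lem:elementary}
\leavevmode
\begin{enumerate}[(i)]
\item A flag with $\dim V=1$ can be rescaled to $\tE$, and a flag with $V=\bbR^\cS$ can be rescaled to $\tS$.
\item The dual $(V^\perp,K^\perp)$ of a flag $(K,V)$ is a flag, and duality exchanges $\tE$ and $\tS$. A matrix $A$ carries one flag into another if and only if $A\trn$ carries the dual of the second into the dual of the first.
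\item A pattern without zero rows has a weighting that carries any prescribed flag into $\tS$. A pattern without zero columns has a weighting that carries $\tE$ into any prescribed flag.
\end{enumerate}
\end{lemma}

\begin{proof}
By Stiemke's alternative, a subspace contains a positive vector if and only if its orthogonal complement contains no non-zero non-negative vector. So the dual of a flag is a flag, and the rest of (ii) is linear algebra. Choose a positive $\mu\in V$ and a positive column $h$ with $Kh=0$. For (i), rescale by the reciprocal of $\mu$, or by $h$. For (iii), take a weighting with row sums $h$, or with column sums $\mu$.
\end{proof}

Two features of the strong theory persist in general. The first is the decomposition into exponential leaves of \citet{geometric}.

\begin{proposition}[Leaves]\label{prop:leaves}
For $P\in\Ww$, the set
\[
\cJ(P)=\{\stoch(P\odot R^\kappa):R\in\cF^+(\cX,\cD)\}
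\]
is an e-family contained in $\Ww$. The map $P'\mapsto P'^\flat$ is a bijection from $\cJ(P)$ onto $\cW(\cX,\cD)$, with inverse $Q\mapsto\stoch\bigl(P\odot(Q/P^\flat)^\kappa\bigr)$.
\end{proposition}

\begin{proof}
The set is an e-family by definition. The minimal system $(K_x,V_x)$ of $P$ is also invariant for $F=P\odot R^\kappa$. Hence $P'=\stoch(F)=c\,\diag(v)^{-1}F\diag(v)$ is weakly lumpable. Applying Lemma~\ref{lem:flag}(ii) to the rescaled system gives $K_xv_x=0$. Since $\pi_xP_{xx'}-P^\flat(x,x')\pi_{x'}\in K_{x'}$, equation \eqref{eq:step} for $P'$ at $\mu=\pi_x\diag(v_x)$ yields
\[
P'^\flat(x,x')=c\,R(x,x')P^\flat(x,x')\frac{\pi_{x'}v_{x'}}{\pi_xv_x}.
\]
Thus $P'^\flat=\stoch(P^\flat\odot R)$. This equals $Q$ exactly when $R$ is a rescaling of $Q/P^\flat$, and all such $R$ give the same $P'$.
\end{proof}

The second is the dimensional criterion, which \citet[Theorem~4.2]{source} proved for linear constraints. Analyticity of the constraints is enough.

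\begin{proposition}[Dimensional and midpoint criteria]\label{prop:criteria}
If $\cV=\Ww$ is non-empty, the following are equivalent.
\begin{enumerate}[(i)]
\item $\cV$ is an e-family.
\item $\dim\cV=\dim\ehull(\cV)$.
\item $\stoch\bigl(\exp(\tfrac12\log P_0+\tfrac12\log P_1)\bigr)\in\cV$ for all $P_0,P_1\in\cV$.
\end{enumerate}
\end{proposition}

\begin{proof}
Identify $\cW(\cY,\cE)$ with $\bbR^\cE/\cN(\cY,\cE)$. Then $\cV$ is the common zero set of some real analytic functions, and $\ehull(\cV)$ is its affine hull. Clearly (i) implies (ii) and (iii). Under (ii), $\cV$ contains a manifold of the same dimension as its affine hull, and so contains an open subset of that hull. The defining functions then vanish on the whole hull, which gives (i). Under (iii), they vanish at all dyadic points of the segment between any two points of $\cV$, and so on the entire line through them. Hence $\cV$ is affine.
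\end{proof}

\begin{corollary}[General upper bounds]\label{cor:upper}
\NV{} is in $\exists\bbR$, and \EX{} is in $\forall\bbR$.
\end{corollary}

\begin{proof}
Weak lumpability of a given $P$ can be tested with polynomially many real operations, as in \citet{gurvits}. Compute $\pi$. Build bases of the spaces $V_x(P)$ by starting from the $\pi_x$ and repeatedly adjoining independent images under the blocks, which happens at most $|\cY|$ times. Then check \eqref{eq:step} on these bases.

A member of the family is thus a certificate for \NV. By Proposition~\ref{prop:criteria}, the family is non-empty and not exponential if and only if there are $P_0,P_1\in\Ww$, a matrix $P\in\cW(\cY,\cE)\setminus\Ww$, and positive $c,v$ such that
\[
P(y,y')^2\,v(y)=c\,P_0(y,y')P_1(y,y')\,v(y')\qquad\text{for all }(y,y')\in\cE.
\]
Such a certificate can be checked in the same way.
\end{proof}

\section{Width two: a polynomial-time characterization}

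We call a class with two states a \emph{bit}. By Lemma~\ref{lem:elementary}(i), a flag on a bit can be rescaled to exactly one of $\tE$ and $\tS$, which we call its \emph{type}.

Suppose that the width is at most two. For an assignment $\tau$ of types to the bits, let $\cC_\tau\subset\cF^+(\cY,\cE)$ be the set of matrices for which the corresponding standard flags are invariant. Lemma~\ref{lem:flag}(iii) gives
\begin{equation}\label{eq:union}
\Ww=\bigcup_\tau\stoch(\cC_\tau).
\end{equation}
Written out, membership in $\cC_\tau$ places the following conditions on the block $(x,x')$.
\begin{enumerate}[(a)]
\item If $x$ is a bit of type $\tS$, the two row sums are equal.
\item If $x'$ is a bit of type $\tE$, the two column sums are equal.
\item If both hypotheses hold, all four entries are equal.
\end{enumerate}
Call a block \emph{tight} if, for every $\tau$ with $\cC_\tau\neq\emptyset$, these conditions force its non-zero entries to coincide. Let $\cH\subset\bbR^\cE$ be the space of functions which are constant on each tight block.

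We count the conditions by the classical encoding of pairwise costs as cuts \citep{picard}. Form a network on the bits together with a source and a sink. For each block $(x,x')$, add the following arcs.
\begin{enumerate}[(a)]
\item If $x$ is a bit, an arc from $x$ to the sink. Its capacity is $\infty$ if the pattern has a zero row, and $1$ otherwise.
\item If $x'$ is a bit, an arc from the source to $x'$. Its capacity is $\infty$ if the pattern has a zero column, and $1$ otherwise.
\item If both are bits, an arc from $x$ to $x'$. Its capacity is $\infty$ if the pattern has a zero entry, and $1$ otherwise.
\end{enumerate}
Let $\lambda$ be the minimum capacity of a cut separating the source from the sink.

\begin{theorem}[Minimum cut criterion]\label{thm:two}
For an instance of width at most two, $\Ww$ is non-empty if and only if $\lambda<\infty$. In that case
\[
\dim\Ww=|\cE|-|\cX|-\lambda,
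\]
and $\Ww$ is an e-family if and only if this number equals $\dim(\cH+\cN(\cY,\cE))-|\cY|$. Both \NV{} and \EX{} are decidable in polynomial time for such instances.
\end{theorem}

\begin{proof}
Associate with $\tau$ the cut whose source side contains the bits of type $\tS$. An arc crosses this cut exactly when the condition with the same letter applies. Its capacity is infinite exactly when no weighting meets that condition. Conditions (a) and (b) are one linear equation each. When (c) applies, it implies the other two and amounts to three independent equations. Distinct blocks involve disjoint sets of entries. Therefore the cut has infinite capacity exactly when $\cC_\tau=\emptyset$, and otherwise its capacity is $|\cE|-\dim\cC_\tau$.

Next let $F\in\cC_\tau$ and $P=\stoch(F)=c\,\diag(v)^{-1}F\diag(v)$. Apply Lemma~\ref{lem:flag}(ii) to the standard flags rescaled by $v$. It shows that $v_x$ is proportional to $\pi_x\trn$ on bits of type $\tE$, and constant on bits of type $\tS$. So $P$ and $\tau$ determine $v$ up to one factor per class. Conversely, $\cC_\tau$ is stable under rescalings by vectors which are constant on classes. The fibers of $\stoch$ on $\cC_\tau$ are thus the orbits of these rescalings, of dimension $\dim\cN(\cX,\cD)=|\cX|$. Hence $\dim\stoch(\cC_\tau)=\dim\cC_\tau-|\cX|$, and \eqref{eq:union} gives the dimension formula.

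To find the hull, fix $\tau$ with $\cC_\tau\neq\emptyset$. The affine hull of $\log\cC_\tau$ is a product over blocks. A block whose non-zero entries are forced to coincide contributes the line of constants. Any other block is unconstrained, or has three entries subject to $a=b+c$, or has four entries subject to $a+b=c+d$. In each case it contributes its whole coordinate space. Indeed, each summand of a two-term sum can tend to zero while the other entries have positive limits, so its logarithm cannot occur in an affine relation. At most one entry remains, and it is not constant.

Thus each affine hull is a linear space, and the sum of these spaces over all $\tau$ with $\cC_\tau\ne\emptyset$ is $\cH$. It follows that $\ehull(\Ww)=\stoch(\exp\cH)$, and Proposition~\ref{prop:criteria} gives the criterion.

Finally, $\lambda$ is computable in polynomial time. To test whether a block is tight, try the at most four choices of types at its ends. A choice extends to some $\tau$ with $\cC_\tau\neq\emptyset$ exactly when a finite cut remains after it is enforced by arcs of infinite capacity. Gaussian elimination then gives $\dim(\cH+\cN(\cY,\cE))$.
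\end{proof}

\begin{example}[Failure of monotonicity]\label{ex:monotone}
Take three singletons $o_1,o_2,o_3$ joined by a complete digraph, and a bit $x$. Add all edges, in both directions, between $x$ and $\{o_1,o_2\}$. Both types of $x$ give a cut of capacity $2$, and $\cH=\bbR^\cE$. The family has dimension $|\cE|-6$ and its hull has dimension $|\cE|-5$, so it is not exponential.

Now add one edge from $o_3$ to a state of $x$. This excludes type $\tE$, so the new family is non-empty and coincides with the strongly lumpable one. Its cone $\cC_\tau$ is defined by two equalities between entries, so it is an e-family. The monotonicity theorem of \citet[Theorem~5.1]{source} therefore does not extend to weak lumpability.
\end{example}

\section{Width three: hardness}

A class with three states can tie together the types of three bits. We exploit this through \emph{gadgets}, which are collections of blocks on some bits, called terminals, and on some private classes. An assignment of types to the terminals is \emph{realizable} if, with standard flags on the terminals, one can choose flags on the private classes and weightings of the patterns which make the flags invariant. Our gadgets share terminals, but no blocks or private classes. By Lemma~\ref{lem:flag}(iii), an assignment of types to all bits then comes from an invariant system of a weakly lumpable matrix if and only if it is realizable in each gadget.

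We use the patterns
\[
L=\begin{pmatrix}1&1&0\\1&0&1\end{pmatrix},\quad
M=\begin{pmatrix}1&0\\0&1\\0&1\end{pmatrix},\quad
N=\begin{pmatrix}0&1\\1&0\\0&1\end{pmatrix},\quad
T=\begin{pmatrix}1&0\\1&1\\0&1\end{pmatrix},\quad
O=\begin{pmatrix}1&1&0\end{pmatrix}.
\]
The first four have neither zero rows nor zero columns.

\subsection{Forks, joins and the switch}

\begin{definition}[Fork and join]
A \emph{fork} from a bit $u$ to bits $v,w$ has a private three-state class $g$ and blocks
\[
u\xrightarrow{L}g,\qquad g\xrightarrow{M}v,\qquad g\xrightarrow{T}w.
\]
Reversing all its edges gives a \emph{join} from $v,w$ to $u$.
\end{definition}

\begin{lemma}\label{lem:fork}
In a fork, the assignment $(u,v,w)=(\tS,\tE,\tE)$ is not realizable, while $(\tS,\tE,\tS)$, $(\tS,\tS,\tE)$, $(\tS,\tS,\tS)$ and $(\tE,\tE,\tE)$ are. In a join, reading $\tE$ as true and $\tS$ as false, every realizable assignment satisfies $u\Rightarrow v\vee w$, and every assignment with $u=v\vee w$ is realizable.
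\end{lemma}

\begin{proof}
If $u$ has type $\tS$, the image $k\in K_g$ of $(1,-1)$ has $k_2>0$. If $v$ and $w$ have type $\tE$, both outgoing blocks annihilate $k$. The first column of $M$ then forces $k_1=0$, and the first column of $T$ forces $k_2=0$, a contradiction.

For the two constant assignments, give $g$ the same standard flag as the terminals and use Lemma~\ref{lem:elementary}(iii). For the other two, use the products
\[
LM=\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad
\begin{pmatrix}1&1&0\\2&0&1\end{pmatrix}\begin{pmatrix}1&0\\1&2\\0&2\end{pmatrix}=\begin{pmatrix}2&2\\2&2\end{pmatrix}.
\]
Each has the form $AB$, where $A$ weights $L$ and $B$ weights the block leading to the terminal of type $\tE$. Let $V_g$ be the row space of $A$, and let $K_g$ be spanned by $(1,-1)A$. This is a flag, $A$ carries $\tS$ into it, and $B$ carries it into $\tE$. The remaining block is supplied by Lemma~\ref{lem:elementary}(iii). The statements about joins follow by duality.
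\end{proof}

Forks and joins encode a formula, but the family that they produce need not be exponential whether or not the formula is satisfiable. The next gadget has a position in which it will release all their constraints at once.

\begin{definition}[Switch]
The \emph{switch} has terminals $s,t$, a private singleton $o$, private three-state classes $g,g^*$, and blocks
\begin{align*}
&o\xrightarrow{O}g, && t\xrightarrow{L}g, && g\xrightarrow{M}s, && g\xrightarrow{N}t,\\
&g^*\xrightarrow{O\trn}o, && g^*\xrightarrow{L\trn}s, && t\xrightarrow{M\trn}g^*, && s\xrightarrow{N\trn}g^*.
\end{align*}
It is \emph{off} when $(s,t)=(\tE,\tS)$ and \emph{on} when $(s,t)=(\tS,\tE)$.
\end{definition}

\begin{lemma}\label{lem:switch}
The switch is strongly connected and has the following properties.
\begin{enumerate}[(i)]
\item Its realizable assignments are exactly off and on.
\item There is a list $\Sigma$ of equalities between pairs of edge weights such that a weighting realizes off if and only if it satisfies $\Sigma$ after a rescaling of the states of $g$ and $g^*$.
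\end{enumerate}
\end{lemma}

\begin{proof}
Reversing all edges while exchanging $s$ with $t$ and $g$ with $g^*$ is a symmetry of the switch. Combined with duality, it preserves off and on, and exchanges $(\tE,\tE)$ with $(\tS,\tS)$. From $o$ one reaches the first two states of $g$, then all states of $s$ and $t$, and then all states of $g$ and $g^*$. By symmetry every state also reaches $o$. Given the types of $s$ and $t$, the blocks at $g$ and those at $g^*$ are constrained independently, so it suffices to examine the former.

Suppose that $s$ and $t$ both have type $\tE$. The first columns of $M$ and $N$ give $k_1=k_2=0$ for all $k\in K_g$. As $K_g$ contains no non-zero non-negative vector, $K_g=\{0\}$. Then $V_g$ is a line which contains both a positive vector and a weighting of $O$, which is impossible.

To realize on, take $K_g=\spann\{(1,0,-1)\}$ and $V_g=\{\mu:\mu_2=\mu_1+\mu_3\}$. Put unit weights on $O$ and $N$, and weight $L$ and $M$ by Lemma~\ref{lem:elementary}(iii).

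Suppose now that a weighting realizes off. The space $V_g$ contains the two independent rows of the block from $t$. The space $K_g$ lies in the left kernel of the block to $s$, which is a line with sign pattern $(0,+,-)$. Hence $K_g$ is that line, and $V_g$ is spanned by $K_g$ and the row coming from $o$. Rescale $g$ so that $(0,1,-1)\in K_g$ and this row is proportional to $(1,1,0)$. Then
\[
K_g=\spann\{(0,1,-1)\},\qquad V_g=\{\mu:\mu_1=\mu_2+\mu_3\}.
\]
For this flag, invariance says precisely that the blocks with patterns $O$, $L$ and $M$ are scalar multiples of their patterns, and that the entries $(2,1)$ and $(3,2)$ of the block with pattern $N$ are equal. Let $\Sigma$ consist of these equalities and their mirror images at $g^*$. This proves (ii). Unit weights satisfy $\Sigma$, so off is realizable.
\end{proof}

\subsection{Reduction from satisfiability}

\begin{theorem}[Hardness at width three]\label{thm:three}
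From a 3-CNF formula $\varphi$ one can construct in polynomial time an instance of width three such that $\Ww$ is non-empty, is an e-family if $\varphi$ is unsatisfiable, and is disconnected if $\varphi$ is satisfiable. In particular, \EX{} is coNP-hard for width at most three.
\end{theorem}

\begin{proof}
By the usual padding, we may assume that each clause has three distinct literals. We also add the clause $z\vee\neg z$ for each variable $z$, so that every literal occurs.

\paragraph{Construction.}
Take one switch, and one bit for each literal. For every variable $z$, add a fork from $s$ to the bits $z,\neg z$. For a clause $\ell_1\vee\ell_2$, add a join from $\ell_1,\ell_2$ to $t$. For a clause $\ell_1\vee\ell_2\vee\ell_3$, add a new bit $u$, a join from $\ell_1,\ell_2$ to $u$, and a join from $u,\ell_3$ to $t$. The added patterns have no zero rows or columns, so every added state lies on a path from $s$ to $t$. The graph is therefore strongly connected.

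Call the literal bits and the private classes of the forks \emph{upstream}. Each has exactly one incoming block, and together with $s$ they form a tree directed away from $s$. Call the other added classes \emph{downstream}. Each has exactly one outgoing block, and together with $t$ they form a tree directed towards $t$. Every added block outside these two trees goes from upstream to downstream.

\paragraph{Two closed parts.}
Put
\[
\cV_{\mathrm{off}}=\{P\in\Ww:\dim V_s(P)=1\},\qquad
\cV_{\mathrm{on}}=\{P\in\Ww:\dim V_t(P)=1\}.
\]
Lemma~\ref{lem:switch}(i), applied to minimal systems, shows that these sets partition $\Ww$. Both are relatively closed, because $\dim V_x(P)=1$ says that each generator of $V_x(P)$ is proportional to $\pi_x$. By Lemma~\ref{lem:flag}, a stochastic matrix lies in $\cV_{\mathrm{off}}$ if and only if it has some invariant system in which the switch is off, and likewise for $\cV_{\mathrm{on}}$.

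\paragraph{The off part is an e-family.}
Let $\cC$ be the set of all $F\in\cF^+(\cY,\cE)$ which satisfy $\Sigma$, with no condition outside the switch. Lemma~\ref{lem:switch}(ii) gives $\cV_{\mathrm{off}}\subset\stoch(\cC)$.

Conversely, let $F\in\cC$, and extend the off flags of the switch as follows. On an upstream class $x$, take $K_x=\{0\}$, and let $V_x$ be spanned by $(1,1)$ times the product of the blocks on the tree path from $s$ to $x$. On a downstream class $x$, take $V_x=\bbR^{\cS_x}$ and $K_x=\{\mu:\mu h_x=0\}$, where $h_x$ is the product of the blocks on the tree path from $x$ to $t$, times $\one$. The vectors used are positive, so these are flags. The blocks of both trees respect them by construction. A block from an upstream class $x$ to a downstream class $x'$ respects them because $K_x=\{0\}$ and $V_{x'}$ is the whole space. Hence $\cV_{\mathrm{off}}=\stoch(\cC)$. Since $\log\cC$ is a linear space, this is an e-family, and in particular it is non-empty.

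\paragraph{The on part detects satisfiability.}
Suppose that the switch is on in some invariant system. By Lemma~\ref{lem:fork}, the forks prevent two opposite literals from both having type $\tE$, and the joins give each clause a literal of type $\tE$. So $\varphi$ is satisfiable.

Conversely, given a satisfying assignment, give type $\tE$ to the true literals and type $\tS$ to the false ones. Give each bit $u$ the disjunction of its inputs, and turn the switch on. These types are realizable in every gadget, so $\cV_{\mathrm{on}}\neq\emptyset$.

Thus the family equals $\cV_{\mathrm{off}}$ when $\varphi$ is unsatisfiable. Otherwise it is the disjoint union of two non-empty relatively closed sets.
\end{proof}

\subsection{Complexity of non-vacuity}

Flags on three states have a continuous parameter that rescaling cannot remove. For $z>0$ and $\theta\in\bbR$, put
\begin{equation}\label{eq:phi}
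\mu^z_\theta=(\theta,\ 1-\theta,\ 1+z-\theta),\qquad
\Phi(z)=\bigl(\spann\{(1,-1,-1)\},\ \spann\{\mu^z_\theta:\theta\in\bbR\}\bigr).
\end{equation}
This is a flag with $\dim V=2$, and it determines $z$. We now show that at width three, blocks can only compare such parameters with one another, with their reciprocals and with constants.

\begin{theorem}\label{thm:np}
\NV{} is NP-complete for width at most three.
\end{theorem}

\begin{proof}
For hardness, add to the instance of Theorem~\ref{thm:three} a single edge from $o$ to the first state of $s$. The new block respects the flags if and only if $s$ has type $\tS$. It therefore forces the switch on, and the new family is non-empty exactly when $\varphi$ is satisfiable.

\paragraph{Flags on three states.}
Consider a flag with $K=\spann\{k\}$ and $V=\{\mu:\mu f=0\}$. Both $k$ and $f$ have entries of both signs, and $kf=0$. If $k$ has a zero entry, then after permuting and rescaling the states we may take $k=(1,-1,0)$ and $f=(1,1,-1)\trn$. The case where $f$ has a zero entry is dual.

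Otherwise we may take $k=(1,-1,-1)$. Subtracting a multiple of $k$ from a positive vector of $V$ gives $(0,\alpha,\beta)\in V$ with $\alpha,\beta>0$. Here $\alpha\neq\beta$, since $f_1\neq0$. Exchanging the last two states if necessary, we obtain $\Phi(z)$ for some $z>0$. With Lemma~\ref{lem:elementary}(i), this shows that up to rescaling, a flag on at most three states either belongs to a fixed finite list or is a permuted $\Phi(z)$. We call the latter flags \emph{generic}.

\paragraph{Blocks between generic flags.}
Let
\[
k=(1,-1,-1),\quad \mu=(0,1,1+z),\quad f=(z',1+z',-1)\trn,\quad h=(1,1,0)\trn.
\]
A matrix $A$ carries $\Phi(z)$ into $\Phi(z')$ if and only if $kAf=\mu Af=kAh=0$, that is,
\[
\sum_{i,j}A_{ij}\,k_if_j\,\Bigl(1,\ \frac{\mu_i}{k_i},\ \frac{h_j}{f_j}\Bigr)=0.
\]
Put $p=(0,1,1+z)$ and $q=(0,1,1+z')$. Then $\mu_i/k_i=-p_i$ and $h_j/f_j=(1+z'-q_j)/(z'(1+z'))$. So a pattern has a suitable weighting if and only if the nine grid points $(p_i,q_j)$ have an affine dependence whose support is the pattern and whose signs are those of $k_if_j$. These signs do not depend on $z$ or $z'$.

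The sign vectors of the affine dependences of a spanning planar configuration are determined by the orientations of its triples \citep[Chapter~3]{om}. In our grid, the orientation of a triple is fixed by the ordering of the coordinates, except for the two diagonals. For these it is the sign of $z'-z$ and of $zz'-1$. Thus the existence of a weighting depends only on the pattern and on these two signs.

\paragraph{The certificate.}
If just one end of a block has a generic flag, the parameters for which a weighting exists form a semialgebraic subset of $(0,\infty)$. Only finitely many such sets arise over all instances. Let $\Theta\subset(0,\infty)$ be a fixed finite set which contains $1$ and their boundary points in $(0,\infty)$, and which is closed under inversion.

The certificate gives, for each class $x$, either a flag from the finite list, or an ordering of its states together with a symbol $z_x$. It also gives a total preorder on the symbols $z_x,z_x^{-1}$ and the elements of $\Theta$, which extends the order of $\Theta$ and is reversed by inversion. Any such preorder is realized by positive numbers: choose values for the symbols above $1$, and take reciprocals for those below. By the preceding paragraphs, whether a block has a suitable weighting can be read from the certificate using a fixed finite table. Lemma~\ref{lem:flag}(iii) now gives membership in NP.
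\end{proof}

\section{Width four: universality}

The coordinates of $\mu^z_\theta$ vanish at $\theta=0$, $1$ and $1+z$, so $\Phi(z)$ records the ratio of the two gaps between three points on a line. A class with four states can hold four points, and the ratios of their triples satisfy an algebraic relation. Encoding arithmetic by point configurations goes back to von Staudt, and underlies the universality theorem of \citet{mnev}; see also \citet{shor}. Here we must enforce the configurations using only the support of a matrix, and leave no other freedom than the leaves of Proposition~\ref{prop:leaves}.

\subsection{A normal form for polynomial systems}

A \emph{gate} is an equation $b=(1+a)c$ in three variables, not necessarily distinct.

\begin{lemma}\label{lem:normal}
Let $Z\subset(0,\infty)^n$, $n\ge1$, be the positive solution set of a finite system of integer polynomial equations. One can compute in polynomial time a system of gates, in the original variables and some new ones, whose positive solution set projects homeomorphically onto $Z$. Every variable occurs in some gate.
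\end{lemma}

\begin{proof}
Write each equation as $f=g$, where $f$ and $g$ are non-zero polynomials with non-negative integer coefficients. Introduce $u$ with $u\cdot u=u$, so that $u=1$. Evaluate $f$ and $g$ from $u$ and the original variables by additions and multiplications, using repeated doubling and squaring, with a new variable for each intermediate result. Equate the outputs by $f\cdot u=g$. All equations now have the form $ab=d$ or $a+b=d$.

Replace $ab=d$ by $p=(1+a)b$ and $b+d=p$, with $p$ new. Then replace every equation $a+b=d$ by
\[
b=(1+a)c,\qquad q=(1+a)b,\qquad r=(1+c)q,\qquad r=(1+d)b,
\]
with $c,q,r$ new. The first three gates determine $c,q,r$ and give $r=(1+a+b)b$, so the fourth is equivalent to $a+b=d$. For an unused variable $z$, add $p=(1+z)z$ with $p$ new. On the solution set, every new variable is a positive continuous function of the original ones.
\end{proof}

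\subsection{The universality theorem}

\begin{theorem}[Universality]\label{thm:universal}
Let $Z\subset(0,\infty)^n$ be the positive solution set of a finite system of integer polynomial equations. One can construct in polynomial time an instance of width four for which there is a homeomorphism
\[
\Ww\to Z\times\cW(\cX,\cD),\qquad P\mapsto(\zeta(P),P^\flat).
\]
Each coordinate of $\zeta(P)$ is a ratio of products of entries of $P$, and $\zeta^{-1}(z)$ is an e-family for every $z\in Z$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:normal}, we may assume that $Z$ is defined by $m\geq1$ gates and that every variable occurs in one of them.

\paragraph{Construction.}
Take a three-state class $C_a$ for every variable $a$, three four-state classes $G_j^1,G_j^2,G_j^3$ for the $j$th gate, and singletons $o,d_1,\dots,d_{2m}$. For the $j$th gate $b=(1+a)c$, add the following edges.
\begin{itemize}
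\item Edges from $d_{2j-1}$ to the states $1,3,4$ of $G^1_j$, and from $d_{2j}$ to the states $1,2,4$ of $G^1_j$.
\item Blocks $G_j^1\to G_j^2\to G_j^3\to G_j^1$, each with the identity pattern.
\item Three blocks of three edges each, which match states as follows:
\begin{align*}
G_j^1\to C_a&:\quad(3,2,1)\mapsto(1,2,3),\\
G_j^2\to C_b&:\quad(2,3,4)\mapsto(1,2,3),\\
G_j^3\to C_c&:\quad(1,3,4)\mapsto(1,2,3).
\end{align*}
\end{itemize}
In every variable class, add edges from the states $1,2$ to $d_1$, and from the states $1,3$ to $o$. Finally, add the path $o\to d_1\to\dots\to d_{2m}$ and loops at $o$ and $d_{2m}$.

Every state is reachable from $d_1$. Every state of a gate class reaches a variable class by moving around its cycle, and every state of a variable class reaches $d_1$. The graph is therefore strongly connected.

For $\alpha,\beta>0$, put
\[
\nu_\theta=(\alpha+\theta,\ \theta,\ 1-\theta,\ 1+\beta-\theta),\qquad
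\Psi(\alpha,\beta)=\bigl(\spann\{(1,1,-1,-1)\},\ \spann\{\nu_\theta:\theta\in\bbR\}\bigr).
\]
This is a flag with $\dim V=2$. With unit weights, the three matchings send $\nu_\theta$ respectively to
\begin{equation}\label{eq:images}
\mu^\alpha_{1-\theta},\qquad \mu^\beta_\theta,\qquad (1+\alpha)\,\mu^{\gamma}_{(\alpha+\theta)/(1+\alpha)},\qquad\text{where }\gamma=\frac{\beta}{1+\alpha}.
\end{equation}
They send $(1,1,-1,-1)$ to $\pm(1,-1,-1)$. Hence they map $\Psi(\alpha,\beta)$ onto $\Phi(\alpha)$, $\Phi(\beta)$ and $\Phi(\gamma)$.

\paragraph{From solutions to matrices.}
Let $z\in Z$, and write $z_a$ for the value of the variable $a$. Define $F_z\in\cF^+(\cY,\cE)$ as follows. For the $j$th gate $b=(1+a)c$, the rows from $d_{2j-1}$ and $d_{2j}$ to $G^1_j$ are
\[
(z_a,\ 0,\ 1,\ 1+z_b)\qquad\text{and}\qquad(1+z_a,\ 1,\ 0,\ z_b).
\]
These are $\nu_0$ and $\nu_1$ for $(\alpha,\beta)=(z_a,z_b)$. All other edges have weight $1$.

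Give each variable class $C_a$ the flag $\Phi(z_a)$, and give the three classes of the gate $b=(1+a)c$ the flag $\Psi(z_a,z_b)$. The matchings respect these flags by \eqref{eq:images}, because $z_c=z_b/(1+z_a)$. The blocks leaving a variable class annihilate $(1,-1,-1)$. The remaining blocks clearly respect the flags. Thus $P_z=\stoch(F_z)$ is weakly lumpable, and $\cJ(P_z)\subset\Ww$.

\paragraph{From matrices to solutions.}
Let $P\in\Ww$, and fix an invariant system. The two blocks leaving a variable class $C$ annihilate $K_C$. Hence $K_C$ lies in a line with sign pattern $(+,-,-)$.

Consider a gate, and drop the index $j$. The blocks of its cycle are positive diagonal matrices. Dimensions cannot decrease along the cycle, so each of these blocks maps one flag onto the next and preserves signs. Let $k\in K_{G^1}$. By the first two matchings, each of $(k_3,k_2,k_1)$ and $(k_2,k_3,k_4)$ is zero or has signs $\pm(+,-,-)$. Therefore $k_2=0$ implies $k=0$, and $k_2>0$ implies that $k$ has signs $(+,+,-,-)$. In particular $\dim K_{G^1}\le1$. On the other hand, $V_{G^1}$ contains the two independent rows coming from $d_{2j-1}$ and $d_{2j}$. So $K$ is a line on each gate class. Since every variable occurs in a gate, $K$ is also a line on each variable class.

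Rescale $P$ to a matrix $F$ for which these lines are spanned by $(1,1,-1,-1)$ and $(1,-1,-1)$. Invariance of the lines forces every block leaving a gate class or a variable class to be a scalar multiple of its pattern.

The row from $d_{2j-1}$ is proportional to $(\alpha,0,1,1+\beta)$ for some $\alpha>0$ and $\beta>-1$. Adding $(1,1,-1,-1)$ gives $(1+\alpha,1,0,\beta)$, which spans the vectors of $V_{G^1}$ with third coordinate zero. This vector is therefore proportional to the row from $d_{2j}$, and so $\beta>0$. All three classes of the gate thus have the flag $\Psi(\alpha,\beta)$. By \eqref{eq:images}, the flags on $C_a$, $C_b$ and $C_c$ are $\Phi(\alpha)$, $\Phi(\beta)$ and $\Phi(\beta/(1+\alpha))$.

A flag $\Phi(\cdot)$ determines its parameter. Each variable consequently receives a single positive value, and these values satisfy all the gates. They form a point $z\in Z$ such that $F=F_z\odot R^\kappa$ for some $R\in\cF^+(\cX,\cD)$. We have proved that
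\begin{equation}\label{eq:leaves}
\Ww=\bigcup_{z\in Z}\cJ(P_z).
\end{equation}

\paragraph{Recovering the solution.}
The weight of a path is the product of its edge weights. If two paths have the same endpoints and the same image under $\kappa$, the ratio of their weights is unchanged by rescaling and by multiplication by $R^\kappa$.

For the $j$th gate, consider paths which start at a singleton, enter $G^1_j$, take the shortest route to a specified matching, cross it, and then move to $o$. Such a path is determined by its start, its matching and its entry state. Under $F_z$ we obtain the following ratios.
\begin{center}
\begin{tabular}{c|c|c|c}
start & matching & entry states & ratio of weights\\ \hline
$d_{2j-1}$ & $G^1_j\to C_a$ & $1$ and $3$ & $z_a$\\
$d_{2j}$ & $G^2_j\to C_b$ & $4$ and $2$ & $z_b$\\
$d_{2j}$ & $G^3_j\to C_c$ & $4$ and $1$ & $z_b/(1+z_a)=z_c$
\end{tabular}
\end{center}
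Choosing one ratio for each variable defines a continuous map $\zeta$ which equals $z$ on $\cJ(P_z)$. By \eqref{eq:leaves} and Proposition~\ref{prop:leaves}, the fibers of $\zeta$ are the e-families $\cJ(P_z)$, and $P\mapsto(\zeta(P),P^\flat)$ is a continuous bijection. Its inverse
\begin{equation}\label{eq:inverse}
(z,Q)\mapsto\stoch\bigl(P_z\odot(Q/P_z^\flat)^\kappa\bigr)
\end{equation}
is continuous as well.
\end{proof}

Bounding the number of classes instead of their size does not help. The same graph remains universal after its classes are merged into two.

\begin{theorem}[Two lumped symbols]\label{thm:binary}
For the graph constructed in Theorem~\ref{thm:universal}, there is an explicit surjection $\kappa'\colon\cY\to\{0,1\}$ such that $\cW^{\mathrm w}_{\kappa'}(\cY,\cE)$ is homeomorphic to $Z\times(0,1)^2$. Under this homeomorphism, each set $\{z\}\times(0,1)^2$ corresponds to an e-family.
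\end{theorem}

\begin{proof}
Define $\chi\colon\cX\to\{0,1\}$ to be $0$ on the variable classes and on the $d_i$, and $1$ on the gate classes and on $o$. Put $\kappa'=\chi\circ\kappa$. In $(\cX,\cD)$, every vertex has exactly one successor of each color. Moreover, $2m+1$ consecutive steps to color $0$ lead from any vertex to $d_{2m}$.

We claim that $P$ is weakly $\kappa'$-lumpable if and only if it is weakly $\kappa$-lumpable and $P^\flat=R^\chi$ for a positive stochastic $2\times2$ matrix $R$. Here $P^\flat$ refers to $\kappa$. Every such $R^\chi$ is stochastic and strongly $\chi$-lumpable, which proves sufficiency.

For necessity, let $(Y_i)_{i\in\mathbb Z}$ be the stationary chain, and put $X_i=\kappa(Y_i)$ and $B_i=\chi(X_i)$. Suppose that $B$ is Markov. Its transition matrix $R$ is positive, since all four transitions between colors occur. Almost surely, runs of $2m+1$ zeros occur arbitrarily far in the past. Each run determines the value of $X$ at its end, and the subsequent colors determine the subsequent values. Hence $(X_l)_{l\le i}$ and $(B_l)_{l\le i}$ determine each other almost surely. For a successor $x'$ of $X_i$, we obtain
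\[
\mathbb P\bigl(X_{i+1}=x'\mid (X_l)_{l\le i}\bigr)
=\mathbb P\bigl(B_{i+1}=\chi(x')\mid (B_l)_{l\le i}\bigr)
=R\bigl(\chi(X_i),\chi(x')\bigr).
\]
This proves the claim.

Restricting \eqref{eq:inverse} to $Q=R^\chi$ gives the homeomorphism. For fixed $z$, we may let $R$ range over all positive $2\times2$ matrices without changing the image, because rescaling $R$ only rescales the argument of $\stoch$. The image is therefore an e-family.
\end{proof}

\subsection{Algorithmic and arithmetic consequences}

\begin{corollary}[Completeness]\label{cor:complete}
\NV{} is $\exists\bbR$-complete and \EX{} is $\forall\bbR$-complete. Both statements remain true for instances of width at most four, and also for instances with $|\cX|=2$ and unrestricted width.
\end{corollary}

\begin{proof}
Membership is Corollary~\ref{cor:upper}. Let $f$ be an integer polynomial of degree at most four in $n$ variables. It has a real zero if and only if $f(u-v)=0$ has a solution with $u,v\in(0,\infty)^n$. Theorems~\ref{thm:universal} and~\ref{thm:binary} thus give the hardness of \NV.

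For \EX, add a variable $w$, and let $Z$ be the positive solution set of
\begin{gather*}
(w-1)(w-2)=0,\qquad (w-1)f(u-v)=0,\\
(w-2)(u_i-1)=(w-2)(v_i-1)=0\qquad(1\le i\le n).
\end{gather*}
The part of $Z$ with $w=1$ is a single point. The part with $w=2$ is non-empty exactly when $f$ has a real zero. The family produced by either theorem is therefore always non-empty. It is an e-family if $f$ has no real zero, and it is disconnected otherwise.
\end{proof}

A non-empty strongly lumpable family is a relatively open subset of a rational affine space, so it contains rational matrices. This fails for weakly lumpable families, even exponential ones.

\begin{corollary}[e-families without rational members]
For every positive real algebraic number $\alpha$, there is an instance of width four such that $\Ww$ is an e-family, and the entries of each of its members generate a field containing $\alpha$.
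\end{corollary}

\begin{proof}
Let $f$ be a non-zero integer polynomial vanishing at $\alpha$, and let $(r_1,r_2)$ be an interval with rational endpoints in which $\alpha$ is its only root. The system $f(z)=0$, $z=r_1+u$, $z+v=r_2$ has exactly one positive solution. Clear denominators and apply Theorem~\ref{thm:universal}. The family is a single fiber of $\zeta$, and $\alpha$ is a ratio of products of entries of each member.
\end{proof}

\end{document}
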